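# A Short Proof of the High-Probability Polynomial-Time Complexity of Restarted PDHG for Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiong proved that the restarted primal-dual hybrid gradient method (rPDHG) solves random linear programs with sub-Gaussian data in polynomially many iterations with high probability. That proof rests on earlier worst-case bounds obtained from the geometry of sublevel sets. We give a short proof that starts from the update rule and imports only two standard estimates on singular values. Evaluating the duality gap at one test point gives one error bound, and this bound controls both stages of the method. The result is also stronger. With $m$ constraints, $n$ variables and $n-m$ of order $n$, the optimal basis is identified in $\widetilde O(n^{2}m^{0.5}/\delta)$ iterations rather than $\widetilde O(n^{2.5}m^{0.5}/\delta)$, with probability $1-\delta$ up to exponentially small terms. The bound for local convergence is unchanged, and Xiong's refined theorem for Gaussian data follows without a separate argument.

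## 1. Introduction

The restarted primal-dual hybrid gradient method of Applegate, Hinder, Lu and Lubin [4] solves a linear program (LP) using matrix-vector products instead of factorizations. Its iterates pass through two stages. In Stage I they find the optimal basis, and in Stage II they converge at a faster linear rate. The known worst-case bounds involve condition measures that may be exponentially large. Xiong [1] showed that, in a sub-Gaussian version of Todd's random model [10], both stages have polynomial length with high probability.

The argument behind this theorem spans three papers. Xiong and Freund [3] bound the iteration count by geometric measures of primal-dual sublevel sets. Xiong [2] expresses those measures through the optimal simplex tableau and then derives bounds for the two stages. Finally, [1] estimates the tails of the resulting quantities. We consider two questions.

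> **Q1.** Can the theorem be proved directly from the definition of the method?
>
> **Q2.** Does the better Stage-I bound that [1] obtains for Gaussian matrices need the Gaussian assumption?

We answer yes to Q1 and no to Q2.

The idea is as follows. If every basic variable of the optimum is at least $\theta$, then we can move the optimum a distance $\theta$ in any direction involving only the basic and dual variables without losing nonnegativity. Given an iterate, we move the optimum against the residual of that iterate. The duality gap between the iterate and this test point bounds the residual of a square linear system, which the inverse of the basis matrix solves.

### 1.1. Outline and contributions

Section 2 defines rPDHG. Section 3 gives the model and the main result, Theorem 3.1, which contains Theorems 3.1 and 3.2 of [1]. Table 1 compares the bounds.

**Table 1.** Iteration bounds when $n-m$ is of order $n$ and $\delta$ is not exponentially small.

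| Result | Distribution | Stage I | Stage II |
|---|---|---|---|
| [1, Theorem 3.1] | sub-Gaussian | $\widetilde O(n^{2.5}m^{0.5}/\delta)$ | $O\big(\frac{\sqrt{mn}}{\delta}\ln\frac1\varepsilon\big)$ |
| [1, Theorem 3.2] | Gaussian | $\widetilde O(n^{2.5}/\delta)$ | same |
| Theorem 3.1 below | sub-Gaussian | $\widetilde O(n^{2}m^{0.5}/\delta)$ | same |

Section 4 contains the whole proof, and it uses no result of [1], [2] or [3]. The new ingredient is the error bound in Lemma 4.5, which replaces the sublevel-set theory and serves both stages. It leads to the Euclidean norm of the optimum where [1] has the $\ell_1$ norm, which accounts for the gain of $\sqrt n$. Section 5 recovers the remaining theorem of [1], on the disparity of the optimal solution.

### 1.2. Related work

The closest works are [1] and [2]. The form of Proposition 4.3, including its Stage-II bound, comes from [2, Theorem 4.1]. Section 4.3 follows the plan of [1] in estimating two matrix condition numbers and a ratio depending on the optimum. The one-line estimate (4.8) takes the place of the product lemma in [1].

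The restart framework is due to [4]. We borrow three ideas from it: bounding the normalized duality gap by evaluating it at chosen points, rescaling its radius by convexity, and turning an error bound into a bound on the loop length. The error bound for LP in [4] involves a global Hoffman constant. Lemma 4.4 is known from [4] and Chambolle and Pock [5], and we reprove it using the proximal-point viewpoint of He and Yuan [6].

Lu and Yang [7] analyze the two stages of PDHG without restarts, using the size of the solution and a nondegeneracy margin like our $\theta$. Identifying the support from the signs of the vector being projected is standard. See Liu, Lu and Ge [8], who also treat degenerate problems. Anagnostides and Sandholm [9] combine error bounds with random perturbations for zero-sum games.

### 1.3. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma_{\min}$ for the smallest singular value, and $\ln_+t=\max\{0,\ln t\}$. The relation $f\lesssim g$ means $f\le Cg$ for an absolute constant $C$, which may change between uses. The notation $O(\cdot)$ hides constants depending on the distributions, and $\widetilde O(\cdot)$ also hides logarithms.

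Throughout, $1\le m<n$ and $d=n-m$. We split $A\in\mathbb R^{m\times n}$ as $(B,N)$ with $B$ square, and split $x\in\mathbb R^n$ as $(x_B,x_N)$ accordingly.

## 2. Restarted PDHG for Linear Programming

Consider the LP $\min\{c^\top x: Ax=b,\ x\ge0\}$. Its Lagrangian is
$$L(x,y)=c^\top x+b^\top y-y^\top Ax,\qquad z=(x,y)\in Z:=\mathbb R^n_+\times\mathbb R^m,$$
and the dual slack is $s=c-A^\top y$. Let $\lambda$ be the smallest nonzero singular value of $A$, and let $\kappa=\|A\|/\lambda$. One PDHG iteration is
$$x^+=P_{\mathbb R^n_+}\big(x-\tau(c-A^\top y)\big),\qquad y^+=y+\sigma\big(b-A(2x^+-x)\big).\tag{2.1}$$
The step sizes are those of [1], namely $\tau=1/(2\kappa)$ and $\sigma=1/(2\lambda\|A\|)$.

Put $G(z,z')=L(x,y')-L(x',y)$. The *normalized duality gap* of $z\in Z$ at radius $r>0$ is
$$\rho(r;z)=\frac1r\max\{G(z,z'):\ z'\in Z,\ \|z'-z\|_\circ\le r\},$$
and $\rho(0;z)=\limsup_{r\downarrow0}\rho(r;z)$. Here
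$$\|z\|_\circ^2=\|x\|^2/\tau+\|y\|^2/\sigma+2\gamma\,y^\top Ax.$$
We allow any fixed $\gamma\in[-1,1]$. This covers the usual PDHG norm with either sign convention, as well as its separable variant.

The method rPDHG starts at $z_0=0$. Outer loop $\ell$ iterates (2.1) from $z^0=z_\ell$ and forms the averages $\bar z^k=(z^1+\dots+z^k)/k$. After $k_\ell$ iterations it restarts from $z_{\ell+1}=\bar z^{k_\ell}$. The restart rule is the $\beta$-restart condition with $\beta=1/e$ (see [3, Definition 3.5]). That is, $k_0=1$, and for $\ell\ge1$ the length $k_\ell$ is the first $k$ with
$$\rho\big(\|\bar z^k-z_\ell\|_\circ;\bar z^k\big)\le\rho_\ell/e,\qquad\text{where }\rho_\ell:=\rho\big(\|z_\ell-z_{\ell-1}\|_\circ;z_\ell\big).\tag{2.2}$$
All iteration counts refer to steps (2.1), summed over the loops.

## 3. High-Probability Computational Guarantees

### 3.1. The probabilistic model

A random variable $V$ is *sub-Gaussian with parameter* $\varsigma$ if $\mathrm E\,e^{t(V-\mathrm EV)}\le e^{\varsigma^2t^2/2}$ for all real $t$. The model of [1] is the following.

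- The entries of $A$ are i.i.d. with mean zero, variance one and sub-Gaussian parameter $\sigma_A$.
- The vector $u\in\mathbb R^n_+$ is independent of $A$ and has independent coordinates. Their densities are at most $1$, their means at most $\mu_u$, and their sub-Gaussian parameters at most $\sigma_u$.
- With $x^\star=(u_B,0)$ and $s^\star=(0,u_N)$, we take $b=Ax^\star$ and let $c$ be the orthogonal projection of $s^\star$ onto the null space of $A$.

Thus $Ac=0$ and $s^\star=c-A^\top y^\star$ for some $y^\star$. By complementary slackness, $z^\star=(x^\star,y^\star)$ is optimal. Write $\xi=\min_iu_i$, which is positive almost surely. If $\xi>0$, every optimal pair has $x_N=0$ and $s_B=0$. If also $B$ is invertible, $z^\star$ is therefore the only optimum, and the optimal basis is $\{1,\dots,m\}$.

### 3.2. Guarantees for sub-Gaussian input data

As in [1], the two stages are separated by a time $T_{basis}$ from which onward the support of the primal iterate equals the optimal basis. The number of further iterations needed to reach $\|(x,s)-(x^\star,s^\star)\|\le\varepsilon$ is $T_{local}$. Both are infinite if the optimum is not unique.

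In [1], $T_{basis}$ is introduced by an existence statement and is not required to be the earliest time with this property. We use the same convention. Our $T_{basis}$ depends only on the instance, not on $\delta$ or $\varepsilon$.

**Theorem 3.1.** *Let $c_0=\mu_u+2\sigma_u$. There are constants $C_0,C_1,C_2>0$, depending only and at most polynomially on $\sigma_A$, such that rPDHG on this model satisfies the following for all $\delta\in(0,1]$ and $\varepsilon>0$.*

1. *(Optimal basis identification) With $W=\dfrac{m^{0.5}n^{3}}{d+1}\cdot\dfrac{c_0C_1\ln(3/\delta)}{\delta}$,*
$$\Pr\big[T_{basis}\le W\ln W\big]\ge1-\delta-4e^{-C_0m}-2^{-(d+1)}.\tag{3.1}$$
2. *(Fast local convergence)*
$$\Pr\Big[T_{local}\le\frac{C_2\sqrt{mn}}{\delta}\,\ln_+\frac{c_0}{\varepsilon}\Big]\ge1-\delta-3e^{-C_0m}.\tag{3.2}$$

Since $T_{basis}\ge1$, the inequality $T_{basis}\le W\ln W$ forces $W>1$, so it persists when $W$ is increased. Replacing $n^3$ by $n^{3.5}$ and $4$ by $6$ gives exactly [1, Theorem 3.1].

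### 3.3. Guarantees for Gaussian input data

**Corollary 3.2** ([1, Theorem 3.2])**.** *If $A$ has standard Gaussian entries, there are absolute constants $C_0,C_1,C_2$ such that (3.2) holds and*
$$\Pr[T_{basis}\le W'\ln W']\ge1-\delta-(n+5)e^{-C_0\min\{m,d\}},$$
*where*
$$W'=\frac{n^{3.5}}{d+1}\cdot\frac{c_0C_1\ln(6/\delta)\sqrt{\ln(4n/\delta)}}{\delta}.$$

*Proof.* Here $\sigma_A=1$, and $W\le W'$ because $m\le n$. Decrease $C_0$, if necessary, so that $C_0\le\ln2$. Then $4e^{-C_0m}+2^{-(d+1)}\le5e^{-C_0\min\{m,d\}}$. ∎

## 4. Proof of Theorem 3.1

Section 4.1 states the two results we import. Section 4.2 proves a deterministic iteration bound, and Section 4.3 applies it to the random model.

### 4.1. Two lemmas on random matrices

**Lemma 4.1** (Rudelson and Vershynin [11, Theorem 1.1])**.** *Let $V$ be a $p\times q$ matrix, $p\le q$, with i.i.d. entries of mean zero, variance one and sub-Gaussian parameter $\sigma_A$. For every $t>0$,*
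$$\Pr\big[\sigma_{\min}(V)\le t(\sqrt q-\sqrt{p-1})\big]\le(at)^{q-p+1}+e^{-\nu q},$$
*where $a,\nu>0$ depend only, and polynomially, on $\sigma_A$.*

**Lemma 4.2** ([12, Theorem 4.4.5])**.** *Let $V$ be a $p\times q$ matrix with independent mean-zero entries of sub-Gaussian parameter at most $\varsigma$. For every $t>0$, we have $\|V\|\le C\varsigma(\sqrt p+\sqrt q+t)$ with probability at least $1-2e^{-t^2}$, where $C$ is absolute.*

Lemma 4.1 is also the random-matrix input of [1]. Some estimate of this kind is needed. As $\delta\to0$, Theorem 3.1 says that $B$ is singular with exponentially small probability, which for random signs is the theorem of Kahn, Komlós and Szemerédi [13].

### 4.2. Worst-case iteration bounds

**Proposition 4.3.** *Fix an instance as in Section 3.1 with $B$ invertible and $\xi>0$, and put*
$$H=\|B^{-1}\|\,\|A\|\ge1,\qquad K=\kappa H\,\frac{\|u\|}{\xi}\ge1.$$
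*Then $T_{basis}\lesssim K\ln(2K)$, and $T_{local}\lesssim H\ln_+(\xi/\varepsilon)$ for every $\varepsilon>0$.*

**Roadmap of the proof.** Step 1 rescales the problem. Step 2 bounds the normalized duality gap by the initial distance to $z^\star$, divided by the number of iterations. Step 3 bounds the distance by the gap. Step 4 compares the two bounds to count iterations.

**Step 1. Rescaling to unit step sizes.** Divide $A$ and $b$ by $2\|A\|$, multiply $c$ and $s$ by $\tau$, multiply $y$ by $\lambda$, and keep $x$. This turns (2.1) into the same iteration with both step sizes equal to $1$. It multiplies $L$ and $\|\cdot\|_\circ^2$ by $\tau$, so the test (2.2) is unaffected.

For the rest of Section 4.2 we use the rescaled data and variables, while $u,\xi,\kappa,H,K$ keep their original values. With $\theta=\xi/(2\kappa)$, we have
$$\|A\|=\tfrac12,\qquad\|B^{-1}\|=2H,\qquad x^\star_B\ge\theta,\qquad s^\star_N\ge\theta,\qquad\|z^\star\|\le\|u\|.\tag{4.1}$$
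The last inequality holds because, in the original variables, $c\perp A^\top y^\star$ gives $\lambda\|y^\star\|\le\|A^\top y^\star\|\le\|s^\star\|$. The error $\|(x,s)-(x^\star,s^\star)\|$ of the original problem now equals
$$\big\|\big(x-x^\star,\ 2\kappa A^\top(y-y^\star)\big)\big\|\le\kappa\|z-z^\star\|.\tag{4.2}$$

Let $M=\begin{pmatrix}I&A^\top\\A&I\end{pmatrix}$ and $\|z\|_M^2=z^\top Mz$. Since $\|A\|=\frac12$, both $\|z\|_M^2$ and $\|z\|_\circ^2$ lie between $\frac12\|z\|^2$ and $\frac32\|z\|^2$.

The function $G$ is affine in each argument. With $F(z)=(s,\,Ax-b)$, expanding $L$ gives, for $z,z'\in Z$,
$$G(z,z')=\langle F(z),z-z'\rangle,\qquad G(z,z^\star)=(s^\star)^\top x\ge\theta\|x_N\|.\tag{4.3}$$

**Step 2. Bounding the gap by the distance.**

**Lemma 4.4.** *Run (2.1) from $z^0\in Z$. Every iterate and every average is within $M$-distance $D=\|z^0-z^\star\|_M$ of $z^\star$, and*
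$$\rho(\|\bar z^k-z^0\|_\circ;\bar z^k)\lesssim D/k.$$

*Proof.* By (2.1), $M(z-z^+)-F(z^+)=(x-s-x^+,\,0)$. Since $x^+$ is the projection of $x-s$ onto $\mathbb R^n_+$, this vector has nonnegative inner product with $z^+-z'$ for every $z'\in Z$. Hence
$$G(z^+,z')\le\langle M(z-z^+),z^+-z'\rangle\le\tfrac12\|z-z'\|_M^2-\tfrac12\|z^+-z'\|_M^2.$$
For $z'=z^\star$ the left side is nonnegative by (4.3). This proves the first claim for the iterates, and convexity gives it for the averages.

Summing over $k$ iterations gives $G(\bar z^k,z')\le\|z^0-z'\|_M^2/(2k)$. If $r\ge\|\bar z^k-z^0\|_\circ$ and $\|z'-\bar z^k\|_\circ\le r$, then $\|z^0-z'\|_M\lesssim r$. So $\rho(r;\bar z^k)\lesssim r/k$ for all such $r$, the case $r=0$ following by a limit. Take $r=\|\bar z^k-z^0\|_\circ\lesssim D$. ∎

**Step 3. Bounding the distance by the gap.**

**Lemma 4.5.** *For all $z\in Z$ and $r\ge0$,*
$$\|z-z^\star\|\lesssim H\Big(1+\frac{r+\|z-z^\star\|}{\theta}\Big)\rho(r;z).$$

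*Proof.* It suffices to treat $r>0$. Let $g=(s_B,\,0,\,Ax-b)$ be $F(z)$ with its nonbasic coordinates set to zero. Define the test point
$$z'=z^\star-\theta\,g/\|g\|,$$
with $z'=z^\star$ if $g=0$. It lies in $Z$ because $x_B^\star\ge\theta$. By (4.3),
$$G(z,z')=G(z,z^\star)+\theta\|g\|\ge\theta\big(\|x_N\|+\|g\|\big).$$
The segment from $z$ to $z'$ lies in $Z$, and $G(z,\cdot)$ is affine and vanishes at $z$. Shortening the segment to length $r$ if it is longer, we obtain
$$G(z,z')\le\max\{r,\|z'-z\|_\circ\}\,\rho(r;z)\lesssim\big(\theta+r+\|z-z^\star\|\big)\rho(r;z).$$
Finally, $Bx_B^\star=b$ and $s_B^\star=0$ give
$$x_B-x_B^\star=B^{-1}(Ax-b-Nx_N),\qquad y-y^\star=-B^{-\top}s_B.$$
By (4.1), it follows that $\|z-z^\star\|\le2H(\|x_N\|+\|g\|)$. Combining this with the two bounds on $G(z,z')$ proves the lemma. ∎

**Step 4. Proof of Proposition 4.3.** Let $D_\ell=\|z_\ell-z^\star\|_M$. By Lemma 4.4 and (4.1), $D_\ell\le D_{\ell-1}\le D_0\lesssim\|u\|$ for $\ell\ge1$. In particular, $\|z_\ell-z_{\ell-1}\|_\circ\lesssim D_{\ell-1}$, so Lemma 4.5 gives
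$$D_\ell\lesssim h_\ell\,\rho_\ell,\qquad\text{where }h_\ell:=H(1+D_{\ell-1}/\theta)\lesssim K.\tag{4.4}$$
By Lemma 4.4, the left side of (2.2) is $\lesssim D_\ell/k\lesssim h_\ell\rho_\ell/k$. Since $h_\ell\ge1$, every loop ends, and
$$k_\ell\lesssim h_\ell.\tag{4.5}$$

Lemma 4.4 also gives $\rho_1\lesssim\|u\|\le2K\theta$, and (2.2) gives $\rho_{\ell+1}\le\rho_\ell/e$. Hence $D_\ell\lesssim K^2\theta e^{-\ell}$ by (4.4). Take $\ell_0=\lceil C\ln(2K)\rceil$ with a large absolute constant $C$. Then, for every $j\ge0$, the starting point, iterates and averages of loop $\ell_0+j$ all satisfy
$$\|z-z^\star\|\le\tfrac12\theta e^{-j}.\tag{4.6}$$

*Stage I.* At any such point, $\|(x-s)-(x^\star-s^\star)\|\le\frac32\|z-z^\star\|<\theta$. The first $m$ coordinates of $x^\star-s^\star$ are at least $\theta$, and the others are at most $-\theta$. So $x^+=P_{\mathbb R^n_+}(x-s)$ has support $\{1,\dots,m\}$. Thus all iterates produced from loop $\ell_0$ onward have this support, and so do their averages. We may therefore take
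$$T_{basis}=k_0+\dots+k_{\ell_0}\lesssim K\ln(2K),$$
where the bound follows from (4.4) and (4.5).

*Stage II.* For $\ell>\ell_0$ we have $D_{\ell-1}\le\theta$, so $k_\ell\lesssim H$ by (4.5). By (4.2) and (4.6), the error in the original problem at the end of loop $\ell_0+j$ is at most $\frac14\xi e^{-j}\le\xi e^{-j-1}$. This is at most $\varepsilon$ for $j=\lfloor\ln_+(\xi/\varepsilon)\rfloor$. Hence $T_{local}\lesssim Hj\le H\ln_+(\xi/\varepsilon)$. ∎

### 4.3. Proof of Theorem 3.1

We return to the original data and set $C_0=\min\{\nu,1\}$.

**Step 1. Three likely events.** For a large absolute constant $C$, define
$$E_1=\{\|A\|\le C\sigma_A\sqrt n\},\qquad E_2=\{\|u\|\le Cc_0\sqrt n\},\qquad E_3=\Big\{\sigma_{\min}(A)>\frac{d+1}{4a\sqrt n}\Big\}.$$
Apply Lemma 4.2 with $t=\sqrt{2n}$ to $A$ and to the column $u-\mathrm Eu$, and note that $\|\mathrm Eu\|\le\mu_u\sqrt n$. This shows that $E_1$ and $E_2$ each fail with probability at most $e^{-n}$. Since $\sqrt q-\sqrt{p-1}\ge(q-p+1)/(2\sqrt q)$, Lemma 4.1 with $t=1/(2a)$ shows that $E_3$ fails with probability at most $2^{-(d+1)}+e^{-\nu n}$.

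**Step 2. Two small denominators.** Put $X=2a\sqrt m\,\sigma_{\min}(B)$ and $Y=n\xi$, which are independent. By Lemma 4.1 for $B$ and a union bound over the coordinates of $u$,
$$\Pr[X\le t]\le t+e^{-\nu m},\qquad\Pr[Y\le t]\le t\qquad(t>0).\tag{4.7}$$
So $Y$ stochastically dominates a uniform variable on $[0,1]$. For $t\in(0,1]$, this gives
$$\Pr[XY\le t]\le\int_0^1\Pr[X\le t/v]\,dv\le e^{-\nu m}+\int_0^1\min\{1,t/v\}\,dv=e^{-\nu m}+t\ln(e/t).\tag{4.8}$$
For $t_\delta=\delta/(3\ln(3/\delta))$ we have $\ln(e/t_\delta)\le2\ln(3/\delta)$, so $\Pr[XY\le t_\delta]\le\delta+e^{-\nu m}$.

**Step 3. Substitution.** When $X,Y>0$, Proposition 4.3 applies, and
$$H\lesssim\frac{a\sigma_A\sqrt{mn}}{X}\ \text{ on }E_1,\qquad\kappa\lesssim\frac{a\sigma_An}{d+1}\ \text{ on }E_1\cap E_3,\qquad\frac{\|u\|}{\xi}\lesssim\frac{c_0n^{1.5}}{Y}\ \text{ on }E_2.\tag{4.9}$$

The event $E_1\cap E_2\cap E_3\cap\{XY>t_\delta\}$ fails with probability at most $\delta+4e^{-C_0m}+2^{-(d+1)}$. On this event, multiplying the three bounds in (4.9) gives
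$$K\lesssim a^2\sigma_A^2\cdot\frac{m^{0.5}n^3}{d+1}\cdot\frac{c_0\ln(3/\delta)}{\delta}.$$
Proposition 4.3 now yields (3.1), with $C_1$ a large absolute multiple of $a^2\sigma_A^2$.

For (3.2), the Chernoff bound gives $\Pr[u_i>\mu_u+2\sigma_u]\le e^{-2}$, so $\Pr[\xi>c_0]\le e^{-2n}$ by independence. The event $E_1\cap\{X>\delta\}\cap\{0<\xi\le c_0\}$ therefore fails with probability at most $\delta+3e^{-C_0m}$. On this event, Proposition 4.3 and (4.9) give
$$T_{local}\lesssim\frac{a\sigma_A\sqrt{mn}}{\delta}\,\ln_+\frac{c_0}{\varepsilon}.$$
This proves (3.2), with $C_2$ an absolute multiple of $a\sigma_A$. By Lemma 4.1, all three constants depend only, and at most polynomially, on $\sigma_A$. ∎

## 5. Dependence on the Disparity of the Optimal Solution

The same estimates give the bounds of [1] in terms of the disparity ratio $\phi=\|u\|_1/(n\xi)$.

**Corollary 5.1** ([1, Theorem 7.1])**.** *Condition on the primal and dual optima being unique. With constants of the kind in Theorem 3.1, the following hold for all $\delta\in(0,1]$ and $\varepsilon>0$.*

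1. *With conditional probability at least $1-\delta-4e^{-C_0m}-2^{-(d+1)}$,*
$$T_{basis}\le W_\phi\ln W_\phi,\qquad\text{where }W_\phi=\frac{m^{0.5}n^{2.5}}{d+1}\cdot\frac{C_1\phi}{\delta}.$$
2. *With conditional probability at least $1-\delta-2e^{-C_0m}$,*
$$T_{local}\le\frac{C_2\sqrt{mn}}{\delta}\,\ln_+\frac{\xi}{\varepsilon}.$$

*Proof.* We have $\|u\|/\xi\le n\phi$. By Proposition 4.3 and the first two bounds in (4.9), the first inequality holds on $E_1\cap E_3\cap\{X>\delta,\ \xi>0\}$ and the second on $E_1\cap\{X>\delta,\ \xi>0\}$. These events have at least the stated probabilities. Each implies uniqueness, so conditioning on uniqueness cannot lower its probability. ∎
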